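# DESIGN-FREE LOWER BOUNDS ON THE COVERAGE PROBABILITY OF NAIVE CONFIDENCE INTERVALS AFTER VARIABLE SELECTION

Claude

*Autonomous unpublished manuscript*

## Summary

In a normal linear regression with $m$ residual degrees of freedom, let $k$ regressors be subject to selection by AIC, BIC, Mallows' $C_P$, adjusted $R^2$ or $t$-tests. The usual confidence interval for a linear combination of the coefficients is then computed from the selected model. We ask how low its coverage probability can be when the design matrix and the linear combination are arbitrary.

Let $t$ be the critical value of the full-model interval, and let $d$ be the cut-off that the selection method applies to a single $t$-statistic. We prove that the coverage is always at least $P(k\bar d\le |T|\le t)$. Here $T$ has the $\mathrm t_m$ distribution and $\bar d$ is an explicit constant, equal to $d$ except for AIC and BIC. This bound is the exact worst case when $k=1$, and also as $m\to\infty$ with the number of regressors fixed. It comes from a Gaussian version of Bang's plank theorem.

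For finite $m$ the worst case is zero if and only if $d\ge t$. For fixed $m$ and $d/t$ at most a constant less than 1, it is $\{(t-d)/(t+d)\}^{(m+1)k/2}$ up to factors polynomial in $k$. Suppose instead that the absolute correlations between the estimator of interest and the $k$ coefficient estimators are at most a fixed $\rho_0\in(0,1)$. Then, for fixed $m$ and $d$, the worst case for $C_P$, adjusted $R^2$ and $t$-tests has exact order $k^{-(m+1)}$.

*Key words:* Adjusted $R^2$; AIC; BIC; collinearity; Mallows' $C_P$; plank theorem; Prékopa–Leindler inequality.

## 1. Introduction

A reported confidence interval is often calculated from a regression model that was chosen using the same data, with no allowance for that choice. Such an interval is called naive. Its coverage probability can be much smaller than its nominal level $1-\alpha$.

Hurvich & Tsai (1990) gave examples of this shortfall for confidence regions. Kabaila (1998) computed the minimum coverage when one regressor is in doubt, and Kabaila (2005) estimated it by simulation when many are. Kabaila & Leeb (2006) derived a large sample upper bound on the minimum coverage, and Kabaila & Giri (2009) derived a finite sample upper bound. Leeb, Pötscher & Ewald (2015) give further calculations. The guarantees of Berk et al. (2013) concern wider intervals and a target that changes with the selected model.

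The upper bounds identify designs for which the naive interval performs badly. They do not say how much worse the truth may be, or whether any coverage is assured. We study these questions for the model
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $X$ is a known $n\times p$ matrix of rank $p$, the parameters $\beta$ and $\sigma$ are unknown, and $m=n-p\ge1$. The target is $\theta=a^T\beta$, with $a\neq0$ given. The first $q\ge1$ regressors are always kept, and the other $k=p-q\ge1$ are candidates for deletion.

Let $M(X,a)$ be the infimum over $(\beta,\sigma)$ of the coverage probability of the naive interval. For given $n,p,q,\alpha$ and selection method, our subject is
$$M^*=\inf_{X,a}M(X,a).$$

Let $\rho_j$ be the correlation between the least squares estimators of $\theta$ and $\beta_j$, and put $|\rho|=\max_{j>q}|\rho_j|$. The bound of Kabaila & Giri (2009) depends on the design only through $|\rho|$. Their Theorem 4 evaluates it at $\rho=1$ as $P(d\le|T|\le t)$, with $T$, $d$ and $t$ as in the Summary. For AIC and a 95% interval in large samples, this is 0.107. Is this value a floor, and if not, what is? We know of no earlier treatment of this question for several candidates.

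Section 3 shows that it is the floor when $k=1$. For general $k$, the large sample floor is obtained by replacing $d$ with $kd$. Thus two candidates suffice to reduce 0.107 to zero. The same section treats confidence regions, and coverage conditional on retaining the full model.

Section 4 shows that finite samples behave differently. If $d<t$, then $M^*$ is positive however many candidates there are, and we find its rate of decay in $k$ for fixed $m$. For the methods other than AIC and BIC, we also find the exact order of the worst case subject to $|\rho|\le\rho_0$. This order is the same for all $\rho_0\in(0,1)$.

The explanation is geometric. The errors for which a given candidate appears insignificant form a plank, that is, the region between two parallel hyperplanes. The design sets the direction of the plank and the coefficient sets its position. In large samples, the least favourable arrangement has the $k$ planks side by side. Proving this requires more than a theorem about planks, because a selection criterion may delete a group of regressors each of which is individually significant.

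## 2. Two preliminary results

Write $\mathcal J=\{q+1,\dots,p\}$. For $K\subset\mathcal J$, let $\hat\beta_K$ and $RSS_K$ be the least squares estimator and residual sum of squares when $\beta_j$ is set to zero for $j\in K$. The subscript is omitted when $K=\emptyset$. Put $S_K^2=RSS_K/(m+|K|)$, $v(K)=\mathrm{Var}(a^T\hat\beta_K)/\sigma^2$ and
$$I(K)=\Big[a^T\hat\beta_K\pm t(m+|K|)\,S_K\sqrt{v(K)}\Big],$$
where $t(r)$ is the $1-\alpha/2$ quantile of $\mathrm t_r$. We write $t=t(m)$.

The naive interval is $I(\tilde K)$, where $\tilde K$ is chosen by one of the four methods considered by Kabaila & Giri (2009). We attach constants $c_r$ to each method.

**Method 1** (AIC or BIC). Minimize $n\ln RSS_K-2f(n)|K|$, where $f(n)=1$ for AIC and $f(n)=\frac12\ln n$ for BIC. Put $c_r=m(e^{2f(n)r/n}-1)$.

**Method 2** (Mallows' $C_P$). Minimize $m\,RSS_K/RSS-2|K|$. Put $c_r=2r$.

**Method 3** (adjusted $R^2$). Minimize $S_K^2$. Put $c_r=r$.

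**Method 4** ($t$-tests). Delete the candidates whose full-model $t$-statistics are smaller in absolute value than a given $d>0$. Put $c_r=d^2r$.

In every case let
$$d=\sqrt{c_1},\qquad \bar d=\sqrt{c_k/k}.$$
By convexity, $c_r\le r\bar d^{\,2}$ for $r\le k$. For Methods 2–4, $\bar d=d$. For Method 1, $1\le\bar d/d\le e^{f(n)(k-1)/n}$.

We use the following canonical form. Choose a $p\times p$ matrix $B$ with $B^TB=X^TX$, and put
$$\mu=B\beta/\sigma,\qquad Z=B(\hat\beta-\beta)/\sigma,\qquad W=\sqrt{RSS/(m\sigma^2)}.$$
Then $Z\sim N(0,I_p)$ and $mW^2\sim\chi^2_m$ are independent. Let $e_1,\dots,e_p$ be the standard basis. Let $b$ and $u_j$ be the unit vectors along $B^{-T}a$ and $B^{-T}e_j$, and let $P_K$ be the orthogonal projection onto the span of $\{u_j:j\in K\}$. Define
$$G=b^TZ,\qquad \gamma_j=u_j^T\mu,\qquad H_j=\gamma_j+u_j^TZ,\qquad V_K=\|P_K(\mu+Z)\|^2 .$$
Then $\rho_j=b^Tu_j$, and the $j$th $t$-statistic is $H_j/W$.

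Since $B\hat\beta_K/\sigma=(I-P_K)(\mu+Z)$, we have $RSS_K/\sigma^2=mW^2+V_K$. Moreover, $\theta\in I(K)$ if and only if
$$\big|b^T(I-P_K)Z-b^TP_K\mu\big|\le t(m+|K|)\sqrt{\frac{mW^2+V_K}{m+|K|}}\;\|(I-P_K)b\| .\tag{1}$$
The left side also equals $|G-b^TP_K(\mu+Z)|$.

Comparing each model with the full model gives, for all four methods,
$$V_K>c_{|K|}W^2\text{ for all }K\ne\emptyset\quad\Longrightarrow\quad\tilde K=\emptyset,\tag{2}$$
$$\tilde K=\emptyset\quad\Longrightarrow\quad|H_j|\ge dW\text{ for all }j\in\mathcal J.\tag{3}$$
For Methods 1–3 it also gives $V_{\tilde K}\le c_{|\tilde K|}W^2$.

Every choice of a unit vector $b$, linearly independent unit vectors $u_j$ and real numbers $\gamma_j$ ($j\in\mathcal J$) comes from some $(X,a,\beta,\sigma)$. To see this, complete the $u_j$ to the columns of a nonsingular matrix $B^{-T}$, append $m$ zero rows to $B$ to form $X$, and take $a=B^Tb$.

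Our first result does not require linear independence.

**Theorem 1.** *Let $Z\sim N(0,I_p)$ and $\mu\in\mathbb R^p$. Let $u_j$ $(j\in\mathcal J)$ be unit vectors, with $P_K$ as above. Let $d_j>0$ and $D=\sum_jd_j$. For every orthogonal projection $Q$ of rank $s\ge1$ and every $R\in(0,\infty]$,*
$$P\Big(\|QZ\|\le R,\ \ \|P_K(\mu+Z)\|^2\ge\sum_{j\in K}d_j^2\text{ for all }K\subset\mathcal J\Big)\ \ge\ P\Big(|Z_1|\ge D,\ \sum_{i=1}^sZ_i^2\le R^2\Big).$$

Appendix A contains the proof.

Bang (1951) showed that planks covering a convex body have total width at least the minimal width of the body. Bakaev & Polyanskii (2026) showed that planks of given total width cover the most volume of a ball when they form one central plank. A standard normal distribution is a mixture of uniform distributions on balls. Their theorem therefore gives the version of Theorem 1 in which $R=\infty$ and only sets with $|K|=1$ appear.

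We claim no novelty for that version, or for the plan of combining Bang's choice of signs with an inequality of Brunn–Minkowski type. Theorem 1 adds the restriction on $QZ$. It also shows that all the conditions with $|K|\ge2$ can be imposed without weakening the bound, which is what Methods 1–3 require.

The second result supplies unfavourable designs. Define
$$U(\gamma)=P\big(|G|\le tW,\ \ |G+\gamma_j|\ge dW\text{ for all }j\in\mathcal J\big),\qquad U^*=\inf_{\gamma\in\mathbb R^k}U(\gamma).$$

**Theorem 2.** *Fix $n$, $p$, $q$ and $\alpha$.*

*(a) For each of Methods 1–4, $M^*\le U^*$.*

*(b) For Methods 1–3, $\limsup M(X,a)\le U^*$ along every sequence of pairs $(X,a)$ with $\min_{j\in\mathcal J}|\rho_j|\to1$.*

Appendix B contains the proof.

The condition in (b) describes a familiar kind of collinearity. It holds when $X$ approaches a matrix whose null space is spanned by one vector $x$, with $a^Tx\ne0$ and $x_j\neq0$ for $j\in\mathcal J$. An example is a model with an intercept in which the candidates are proportions whose sum is nearly constant.

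## 3. A lower bound for all designs, and its sharpness in large samples

Let $T\sim\mathrm t_m$. Let $\phi$ and $\Phi$ be the $N(0,1)$ density and distribution function, let $z=\Phi^{-1}(1-\alpha/2)$, and write $x_+=\max(x,0)$.

By the *large sample limit* we mean that $m\to\infty$ with $k$ and $\alpha$ fixed and $d\to d'\in(0,\infty)$. Then $\bar d\to d'$ as well. For fixed $p$, we have $d'=\sqrt2$ for AIC and $C_P$, and $d'=1$ for adjusted $R^2$.

**Theorem 3.** *For each of Methods 1–4, all $X,a,\beta,\sigma$ and all $R\in(0,\infty]$,*
$$P(\tilde K=\emptyset,\ |G|\le RW)\ge P(k\bar d\le|T|\le R).\tag{4}$$
*Consequently*
$$P(k\bar d\le|T|\le t)\le M^*\le U^*.\tag{5}$$
*The two bounds coincide when $k=1$. In the large sample limit both bounds, and hence $M^*$, converge to*
$$\{2\Phi(-kd')-\alpha\}_+ .\tag{6}$$

The proofs for this section are in Appendix C.

Some coverage is therefore assured in the large sample limit exactly when $kd'<z$. By Theorem 2(b), for Methods 1–3 the worst case is approached by every design with a sufficiently severe collinearity of the kind described above. For BIC with $p$ fixed, $d\to\infty$. Both bounds in (5) are then zero for large $n$, since $U(0)=0$ when $d\geq t$.

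The bound of Kabaila & Giri (2009) is itself the minimum coverage in a problem with one candidate. By (5), it is never below the value in their Theorem 4. So the large sample bound cannot tend to zero as $|\rho|\to1$ when $d'<z$, although their introduction describes it in that way.

Inequality (4) is informative even when (6) is zero. It limits the distortion caused by learning that every candidate was retained. Note that $|G|\le RW$ says that $a^T\hat\beta$ lies within $R$ estimated standard errors of $\theta$.

**Corollary 1.** *For each of Methods 1–4, all $X,a,\beta,\sigma$ and all $R>0$,*
$$P(|G|\le RW\mid\tilde K=\emptyset)\ge1-\frac{P(|T|>R)}{P(|T|\ge k\bar d)}.$$
*For fixed $R$, the infimum of the left side over $X,a,\beta,\sigma$ converges in the large sample limit to $\{1-\Phi(-R)/\Phi(-kd')\}_+$.*

In that limit, the smallest multiplier giving conditional coverage $1-\alpha$ for all designs thus solves $\Phi(-R)=\alpha\Phi(-kd')$. It grows linearly in $k$.

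Now let $\theta=A^T\beta$, where $A$ is a $p\times s$ matrix of rank $s$. This includes the whole vector $\beta$, the target considered by Hurvich & Tsai (1990). Let $\Omega_K=\mathrm{Cov}(A^T\hat\beta_K)/\sigma^2$ have rank $s_K$, and let $F(s,r)$ be the $1-\alpha$ quantile of $F_{s,r}$. The naive region is the ellipsoid
$$\big\{A^T\hat\beta_K+S_K\Omega_K^{1/2}y:\ \|y\|^2\le s_KF(s_K,m+|K|)\big\}$$
with $K=\tilde K$. It is a single point if $s_K=0$.

**Theorem 4.** *For each of Methods 1–4 and all $X,A,\beta,\sigma$, the naive region has coverage probability at least*
$$P\Big(|Z_1|\ge k\bar dW,\ \sum_{i=1}^sZ_i^2\le sF(s,m)W^2\Big).$$
*In the large sample limit with $s$ fixed, the infimum of its coverage over $X,A,\beta,\sigma$ converges to*
$$P\Big(|Z_1|\ge kd',\ \sum_{i=1}^sZ_i^2\le\chi^2_{s,1-\alpha}\Big),$$
*where $\chi^2_{s,1-\alpha}$ is the $1-\alpha$ quantile of $\chi_s^2$.*

## 4. The worst case for fixed residual degrees of freedom

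Theorem 3 might suggest that $M^*=0$ whenever $kd\ge t$. This is false for finite $m$. The planks have fixed centres but random width $2dW$, so they cannot lie side by side for all values of $W$. The next theorem gives the correct condition and rate. The rate is achieved by placing the coefficients in geometric progression.

**Theorem 5.** *Consider any of Methods 1–4.*

*(a) For every $k$ and $m$, $M^*=0$ if and only if $d\ge t$.*

*(b) Let $\lambda\in(0,1)$. There is a constant $C$, depending only on $m$, $\alpha$ and $\lambda$, such that whenever $d\le\lambda t$,*
$$C^{-1}k^{-(3m+4)}\Big(\frac{t-d}{t+d}\Big)^{(m+1)k/2}\le M^*\le C\,k^{(3m+1)/2}\Big(\frac{t-d}{t+d}\Big)^{(m+1)k/2}.$$

Appendix D contains the proof.

The condition $d\ge t$, which Kabaila & Giri (2009) found for one candidate at $\rho=1$, thus governs any number of candidates.

Now fix $m$, $q$ and $\alpha$, and let $k\to\infty$. For Methods 2–4 with fixed $d<t$, the decay of $M^*$ is geometric. For Method 1 we have $d\to0$, and (b) gives
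$$\ln M^*=-\frac{(m+1)\sqrt{2mk}}{t}+O(\ln k)\quad\text{for AIC},$$
$$\ln M^*=-\frac{(m+1)\sqrt{mk\ln k}}{t}+O(\ln k)\quad\text{for BIC}.$$

We next ask what is gained by knowing that $|\rho|$ is not close to 1.

**Theorem 6.** *(a) For each of Methods 1–4, if $|\rho|<1$ then*
$$M(X,a)\ge E\left[\{2\Phi(tW)-1\}\left(1-\frac{4k\bar dW}{\sqrt{2\pi(1-\rho^2)}}\right)_+\right].$$

*(b) For Methods 2–4 and $\rho_0\in(0,1)$, there is a constant $C$, depending only on $m$, $\alpha$, $d$ and $\rho_0$, such that*
$$C^{-1}k^{-(m+1)}\le\inf_{(X,a):\,|\rho|\le\rho_0}M(X,a)\le Ck^{-(m+1)}.$$

Appendix E contains the proof.

For Methods 2–4 with $d<t$, a bound on $|\rho|$ changes the decay from geometric to polynomial. Making that bound smaller, while keeping it positive, changes only the constant.

## 5. Numerical illustrations

The table gives the limit (6) of $M^*$.

| Selection method | Nominal level | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
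|---|---|---|---|---|---|
| AIC or $C_P$ | 0.95 | 0.107 | 0 | 0 | 0 |
| AIC or $C_P$ | 0.99 | 0.147 | 0 | 0 | 0 |
| Adjusted $R^2$ | 0.95 | 0.267 | 0 | 0 | 0 |
| Adjusted $R^2$ | 0.99 | 0.307 | 0.036 | 0 | 0 |
| $t$-tests of size 0.5 | 0.95 | 0.450 | 0.127 | 0 | 0 |
| $t$-tests of size 0.5 | 0.99 | 0.490 | 0.167 | 0.033 | 0 |

The remaining figures are for $\alpha=0.05$. For AIC in large samples, the multipliers from Corollary 1 are 2.66, 3.68 and 4.87 for $k=1,2,3$. For AIC and a region of dimension 10, the limit in Theorem 4 is zero exactly when $k\ge4$.

For $C_P$ with $m=2$, the lower bound in (5) is 0.243, 0.056 and 0.001 for $k=1,2,3$.

For $m=1,2,5$, the geometric rate $\{(t-d)/(t+d)\}^{(m+1)/2}$ in Theorem 5 is 0.80, 0.36 and 0.024 for $C_P$. It is 0.85, 0.49 and 0.085 for adjusted $R^2$.

## 6. Conclusion

In large samples, the worst that $k$ candidates can do to the naive interval equals the worst that one candidate can do with a cut-off $k$ times as large. Estimating $\sigma$ keeps the worst case positive when $d<t$, but Theorem 5 shows how slight this protection is. For $C_P$, adjusted $R^2$ and $t$-tests, a small positive bound on $|\rho|$ gives no protection that is uniform in $k$.

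These are statements about the least favourable designs, and a particular design may do far better. We have not found the exact value of $M^*$ when $m$ is finite, $k\ge2$ and $d<t$. In particular, we do not know whether it equals $U^*$.

## Appendix A: Proof of Theorem 1

Let $\mathcal S$ be the set of $y\in\mathbb R^p$ such that $\|P_K(\mu+y)\|^2\ge\sum_{j\in K}d_j^2$ for all $K$. Let $\psi(y)$ be the $N(0,I_p)$ density multiplied by the indicator of $\{\|Qy\|\le R\}$. This function is even and log-concave. We must bound $\int_{\mathcal S}\psi$ from below.

**Part 1.** For $\omega\in\{-1,1\}^{\mathcal J}$ put $v_\omega=\sum_j\omega_jd_ju_j$. Order the sign vectors in any way. Let $\Pi_\omega$ be the set of $y$ for which $\omega$ is the first maximizer of $\|\mu+y+v_\omega\|$. These Borel sets partition $\mathbb R^p$.

We claim that $\Pi_\omega+v_\omega\subset\mathcal S$. Let $y\in\Pi_\omega$, put $x=\mu+y+v_\omega$, and fix $K$. Replace the signs indexed by $K$ with independent symmetric random signs. A maximum is at least an average, so
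$$\|x\|^2\ge\Big\|x-\sum_{j\in K}\omega_jd_ju_j\Big\|^2+\sum_{j\in K}d_j^2\ge\|(I-P_K)x\|^2+\sum_{j\in K}d_j^2 .$$
Hence $\|P_Kx\|^2\ge\sum_{j\in K}d_j^2$, as claimed.

The sets $\Pi_\omega+v_\omega$ are also disjoint. Suppose that $x=\mu+y+v_\omega=\mu+y'+v_{\omega'}$, with $y\in\Pi_\omega$ and $y'\in\Pi_{\omega'}$, and put $h=v_{\omega'}-v_\omega$. Maximality at $y$ gives $\|x+h\|\le\|x\|$, and maximality at $y'$ gives $\|x-h\|\le\|x\|$. The parallelogram law forces $h=0$. Thus $y=y'$ and $\omega=\omega'$.

It follows that
$$\int_{\mathcal S}\psi\ \ge\ \sum_\omega\int_{\Pi_\omega}\psi(y+v_\omega)\,dy\ \ge\ \int\psi_0,\qquad\text{where }\psi_0(y)=\min_\omega\psi(y+v_\omega).$$

**Part 2.** We use the Prékopa–Leindler inequality (see Gardner, 2002) in its form for several functions. Let $\lambda_j>0$ sum to 1. If nonnegative integrable functions satisfy $\psi_0(\sum\lambda_jy_j)\ge\prod\psi_j(y_j)^{\lambda_j}$ for all $y_j$, then $\int\psi_0\ge\prod(\int\psi_j)^{\lambda_j}$.

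Take $\lambda_j=d_j/D$ and $\psi_j(y)=\min\{\psi(y+Du_j),\psi(y-Du_j)\}$. The hypothesis follows from the log-concavity of $\psi$, because
$$\sum_j\lambda_jy_j+v_\omega=\sum_j\lambda_j(y_j+\omega_jDu_j).$$
It remains to show that each $\int\psi_j$ is at least the right side of the theorem.

**Part 3.** Write $u=u_j$ and $v=Du$. Choose orthonormal coordinates in which $Q$ projects onto the first $s$ coordinates, $v_1\ge0$ and $v_2=\dots=v_s=0$. Holding $y_2,\dots,y_s$ fixed reduces the claim to the case $s=1$, with $R^2$ replaced by $R^2-\sum_{i=2}^sy_i^2$. In that case there is nothing to prove unless $R>D$.

The function $\psi_j$ is even and vanishes unless $|y_1|\le R-v_1$. On the part of this set where $u^Ty>0$, it equals the normal density at $y+v$. Therefore
$$\begin{aligned}\tfrac12\int\psi_j&=P(u^TZ>D,\ 2v_1-R\le Z_1\le R)\\&=\Phi(-D)-P(u^TZ>D,\ Z_1>R)-P(u^TZ>D,\ Z_1<2v_1-R).\end{aligned}$$
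The map $y\mapsto2v-y$ carries $\{u^Ty>D,\ y_1<2v_1-R\}$ onto $\{u^Ty<D,\ y_1>R\}$. On the first set it does not decrease the normal density, since $\|2v-y\|^2=\|y\|^2-4D(u^Ty-D)$. The two subtracted probabilities therefore total at most $P(Z_1>R)$. Hence
$$\int\psi_j\ge2\{\Phi(-D)-\Phi(-R)\}=P(D\le|Z_1|\le R).\qquad\square$$

## Appendix B: Proof of Theorem 2

Along a sequence of designs we keep the same $(Z,W)$. Suppose that, for each value of $(Z,W)$ outside an event $\mathcal E$, the interval eventually fails to cover. By Fatou's lemma, the limit superior of the coverage probabilities is then at most $P(\mathcal E)$.

In both parts below, $b=e_1$, $u_j\to b$ and $\gamma$ is fixed. Thus $H_j\to G+\gamma_j$. We show that coverage with $\tilde K\ne\emptyset$ is eventually impossible. By (3), we may then take $\mathcal E$ to be the event defining $U(\gamma)$. Since $U$ is continuous, it suffices to treat a dense set of $\gamma$.

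**Part 1** (proof of (a)). For $\delta>0$ and real $x$, put
$$\nu(x)=(1,\delta x,\dots,\delta^kx^k,0,\dots,0)^T\in\mathbb R^p.$$
Take $b=\nu(0)$ and $u_j=\nu(j)/\|\nu(j)\|$. The $u_j$ are linearly independent by the Vandermonde determinant. Let $\delta\to0$.

Fix $K$ with $|K|=r\ge1$. Let $L_{jK}$ ($j\in K$) be the Lagrange basis polynomials for the nodes in $K$. The vector $b_K=\sum_{j\in K}L_{jK}(0)\nu(j)$ lies in the range of $P_K$. Interpolation is exact for $1,x,\dots,x^{r-1}$, so
$$\|(I-P_K)b\|\le\|b-b_K\|=O(\delta^r).$$

Let $\sum_{i<r}\pi_ix^i$ be the polynomial taking the values $\gamma_j\|\nu(j)\|$ at $j\in K$. Its coefficients stay bounded. The vector $(\pi_0,\pi_1/\delta,\dots,\pi_{r-1}/\delta^{r-1},0,\dots,0)^T$ has the same inner products as $\mu$ with $u_j$ for $j\in K$. It therefore has the same projection under $P_K$, and
$$\|P_K\mu\|=O(\delta^{1-r}),\qquad\sqrt{V_K}=O(\delta^{1-r}).\tag{B.1}$$

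The right side of (1) is thus $O(\delta)$. Also
$$b^TP_K\mu=b_K^T\mu+(b-b_K)^TP_K\mu\ \longrightarrow\ \sum_{j\in K}L_{jK}(0)\gamma_j.$$
This linear form is nonzero, since its coefficients sum to 1. For $\gamma$ outside finitely many hyperplanes, (1) therefore eventually fails for every $K\neq\emptyset$.

**Part 2** (proof of (b)). By rotating and changing the signs of the $u_j$, we may assume that $b=e_1$ and $u_j\to b$. Take all $\gamma_j\ne0$. If $j\in K$, then $\|(I-P_K)b\|\le\|b-u_j\|$ and
$$G-b^TP_K(\mu+Z)=-\gamma_j+(b-u_j)^T\{Z-P_K(\mu+Z)\}.$$
For Methods 1–3, $V_{\tilde K}\le c_kW^2$. So, along the terms with $\tilde K\neq\emptyset$, the right side of (1) tends to zero while the left side is eventually bounded away from zero. $\square$

## Appendix C: Proofs of Theorem 3, Corollary 1 and Theorem 4

**Part 1** (Theorem 3). Condition on $W=w$. Apply Theorem 1 with $d_j=\bar dw$, $Q=bb^T$ and radius $Rw$. We have $c_r\le r\bar d^{\,2}$, and $V_K$ has a continuous distribution for $K\neq\emptyset$. So (2) gives (4) on averaging over $W$.

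Taking $R=t$ and using Theorem 2(a) gives (5). If $k=1$, then $\bar d=d$ and $U(0)=P(d\le|T|\le t)$.

For the limit, take the $\gamma_j$ to be
$$-(k-1)d',\ -(k-3)d',\ \dots,\ (k-1)d'.\tag{C.1}$$
Apart from finitely many points, the intervals $(-\gamma_j-d',-\gamma_j+d')$ fill $(-kd',kd')$. Since $W\to1$ in probability, $U(\gamma)\to P(kd'\le|G|\le z)$, which is (6). The lower bound in (5) has the same limit.

**Part 2** (Corollary 1). By (4) with $R=\infty$, we have $P(\tilde K=\emptyset)\ge P(|T|\ge k\bar d)$. Also $P(|G|>RW)=P(|T|>R)$. These facts give the inequality.

For sharpness, use (C.1) and let $u_j\to b$. By (3), the infimum of the conditional probability is at most
$$\frac{P(|G|\le RW,\ |G+\gamma_j|\ge dW\text{ for all }j)}{P(|T|\ge k\bar d)}.$$
This converges to the stated limit.

**Part 3** (Theorem 4). Let $Q$ project onto the column space of $B^{-T}A$. The full-model region covers if and only if $\|QZ\|^2\le sF(s,m)W^2$. The lower bound follows from Theorem 1 as in Part 1.

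For the upper bound, use the designs of Appendix B, Part 1, with $A=B^T(e_1,\dots,e_s)$. The first column of $A$ is $a$. Coverage by the region for a model $K\ne\emptyset$ implies (1), with $t(m+|K|)$ replaced by another constant. It is therefore eventually impossible for the same dense set of $\gamma$.

By continuity, for every $\gamma$ the infimum of the coverage is at most
$$P\Big(\sum_{i=1}^sZ_i^2\le sF(s,m)W^2,\ \ |Z_1+\gamma_j|\ge dW\text{ for all }j\Big).$$
With (C.1), this and the lower bound both converge to the stated limit. $\square$

## Appendix D: Proof of Theorem 5

If $d\ge t$, then $M^*\le U(0)=0$. The rest of (a) follows from (b).

Put $x=d/t\le\lambda$ and $\Lambda=\operatorname{artanh}x$, so that $(t-d)/(t+d)=e^{-2\Lambda}$. Constants below depend only on $m$, $\alpha$ and $\lambda$, and $C$ may change from line to line. The density $f_W$ of $W$ satisfies $f_W(w)\le Cw^{m-1}$ for all $w>0$, and $f_W(w)\ge C^{-1}w^{m-1}$ for $0<w\le1$.

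**Part 1** (upper bound). If $k=1$ or $kd\le1$, then $k\Lambda\le C$ and the bound is trivial. Otherwise put
$$\ell=\lfloor k/2\rfloor,\qquad\kappa=\frac{1+x}{1-x}=e^{2\Lambda},\qquad h=\sqrt{2(m+1)k\Lambda},\qquad h_0=h\kappa^{-\ell}.$$
Let the $\gamma_j$ include the $2\ell$ numbers $\pm g_i$, where
$$g_i=(1+x)h\kappa^{-i}=(1-x)h\kappa^{1-i},\qquad1\le i\le\ell.$$

Suppose that the event defining $U(\gamma)$ occurs. If $h\kappa^{-i}<|G|<h\kappa^{1-i}$ for some $i$, then $\big||G|-g_i\big|<x|G|\le dW$, which is a contradiction. So, almost surely, $|G|\ge h$ or $|G|\le h_0$. In the second case $dW\le|G|+g_\ell\le3h_0$. Hence
$$U(\gamma)\le e^{-h^2/2}+Ch_0(h_0/d)^m .$$
Now $e^{-h^2/2}=e^{-(m+1)k\Lambda}$, $h_0\le C\sqrt k\,e^{-k\Lambda}$ and $1/d\le k$. The upper bound follows from Theorem 2(a).

**Part 2** (reduction for the lower bound). Fix any $X,a,\beta,\sigma$. Put
$$\eta=\frac{1-\lambda}{4k},\qquad\mathcal J_1=\{j\in\mathcal J:|\rho_j|\ge1-\eta\}.$$
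Let $\pi(w)$ be the coverage probability given $W=w$, and let
$$\pi_1(w)=P(|G|\le tw,\ |H_j|>dw\text{ for all }j\in\mathcal J_1).$$
By (2),
$$\pi(w)\ge\pi_1(w)-\sum_{j\in\mathcal J\setminus\mathcal J_1}P(|G|\le tw,\ |H_j|\le dw)-\sum_{|K|\ge2}P(V_K\le|K|\bar d^{\,2}w^2).$$

For $j\notin\mathcal J_1$, the joint density of $(G,H_j)$ is at most $\eta^{-1/2}$. The first sum is therefore at most $Ck^{3/2}w^2$.

The unit ball of $\mathbb R^r$ has volume at most $(2\pi e/r)^{r/2}$. So a term of the second sum with $|K|=r$ is at most $(\sqrt e\,\bar dw)^r$. Since $\binom kr\le k^r/r!$, that sum is at most $e\,k^2\bar d^{\,2}w^2$ when $\sqrt e\,k\bar dw\le1$.

Also $\bar d\le C$. For Methods 2–4, $\bar d=d<t$. For Method 1, $n\ge k+2$ and $(\ln n)/n$ is decreasing for $n\geq3$. Hence $e^{2f(n)k/n}\le\max(e^2,k+2)$, which gives $\bar d^{\,2}\le7m$.

Thus, for some constant $C_1$,
$$\pi(w)\ge\pi_1(w)-C_1k^2w^2\qquad\text{for }w\le1/(C_1k).\tag{D.1}$$

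**Part 3** (averaging over $\ln w$). Put $y=x/(1-\eta)^2$. Then $y\le2\lambda/(1+\lambda)<1$ and $y-x\le2\eta$. Consequently
$$L:=1+k\operatorname{artanh}y\le k\Lambda+C.$$
Let $w_1$ be a constant multiple of $k^{-3}$, with the constant small enough that
$$w_1\le\min\{1,\ 1/t,\ 1/(C_1k)\},\qquad C_1k^2w_1\le\eta t\phi(1).$$
Put $w_0=w_1e^{-L}$.

For $j\in\mathcal J_1$ write $H_j=\rho_j(G-\xi_j)$. The $\xi_j$ are functions of $Z-Gb$, so they are jointly independent of $G$. Let $G=\tau w$ with $(1-\eta)t\le|\tau|\le t$. Then $|\tau w-\xi_j|>y|\tau|w$ implies $|H_j|>dw$. Therefore
$$\int_{w_0}^{w_1}\frac{\pi_1(w)}{w^2}\,dw\ \ge\ \phi(1)\,E\int_{(1-\eta)t\le|\tau|\le t}\int_{w_0}^{w_1}\mathbf 1\big\{|\tau w-\xi_j|>y|\tau|w\text{ for all }j\in\mathcal J_1\big\}\frac{dw}w\,d\tau .$$

For fixed $\tau$ and $\xi_j$, the set $\{w>0:|\tau w-\xi_j|\le y|\tau|w\}$ is empty unless $\xi_j$ has the sign of $\tau$. When nonempty, it is an interval of $dw/w$-measure $2\operatorname{artanh}y$. Each $j$ thus affects at most one of $\tau$ and $-\tau$. The inner integrals for these two values therefore total at least $2L-2k\operatorname{artanh}y=2$.

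So the right side is at least $2\eta t\phi(1)$. By (D.1) and the choice of $w_1$,
$$\int_{w_0}^{w_1}\frac{\pi(w)}{w^2}\,dw\ge\eta t\phi(1).$$
Finally, $w^2f_W(w)\ge C^{-1}w_0^{m+1}$ on $[w_0,w_1]$. The coverage probability is therefore at least
$$\int_{w_0}^{w_1}\pi(w)f_W(w)\,dw\ \ge\ C^{-1}\eta\,w_0^{m+1}\ \ge\ C^{-1}k^{-(3m+4)}e^{-(m+1)k\Lambda}.\qquad\square$$

## Appendix E: Proof of Theorem 6

**Part 1** (lower bounds). If $\tilde K\ne\emptyset$, then by (2) some nonempty $K$ has $V_K\le|K|\bar d^{\,2}W^2$. Since $H_j^2\le V_K$ for $j\in K$, it follows that
$$\sum_{j\in\mathcal J}\min(1,\bar d^{\,2}W^2/H_j^2)\ge1.$$
Given $(G,W)$, each $H_j$ has density at most $\{2\pi(1-\rho^2)\}^{-1/2}$. Also $\int_{\mathbb R}\min(1,x^2/h^2)\,dh=4x$ for $x>0$. Markov's inequality gives
$$P(\tilde K\ne\emptyset\mid G,W)\le\frac{4k\bar dW}{\sqrt{2\pi(1-\rho^2)}}.$$
The interval covers when $\tilde K=\emptyset$ and $|G|\le tW$, so (a) follows.

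Restricting the expectation in (a) to $W\le\sqrt{2\pi(1-\rho_0^2)}/(8kd)$ gives the lower bound in (b).

**Part 2** (choice of coefficients). For the upper bound we may assume that $k\ge2$. Constants $C$ now depend only on $m$, $\alpha$, $d$ and $\rho_0$.

Split $\mathcal J$ into two groups $\mathcal J_+$ and $\mathcal J_-$, each of size at least $\ell=\lfloor k/2\rfloor\ge k/3$. Put $h=\lfloor(\ell-1)/2\rfloor$. In each group, let the $\gamma_j$ include the points $\tan\{\pi i/(2h+2)\}$ for integers $|i|\le h$. By the mean value theorem, every real $x$ is within $3\pi(1+x^2)/k$ of one of these points.

Now perturb each $\gamma_j$ by less than $1/(2k)$. For both groups we then have
$$\min_{j\in\mathcal J_\pm}|x+\gamma_j|\le10(1+x^2)/k\qquad\text{for all real }x.\tag{E.1}$$
Choose the perturbation so that the $|\gamma_j|$ are distinct and $\sum_{j\in K}L'_{jK}(0)\gamma_j\ne0$ whenever $|K|\ge2$. This is possible because $\sum_{j\in K}L'_{jK}(0)\,j=1$, so these linear forms are nonzero.

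**Part 3** (choice of designs). We construct designs with $u_j\to\bar u_\pm$ for $j\in\mathcal J_\pm$, where $\bar u_\pm$ lie in the span of $e_1$ and $e_2$, and with $|\rho|\le\rho_0$ eventually. For fixed $(Z,W)$, they will eventually have two properties:

(i) coverage requires $|\tilde K|\le1$;

(ii) if $|\tilde K|\le1$, then $W\le C\max(|H_i|,|H_j|)$ for all $i\in\mathcal J_+$ and $j\in\mathcal J_-$.

*Methods 2 and 3.* Take $b=e_1$ and
$$\bar u_\pm=(\rho_0/2)e_1\pm(1-\rho_0^2/4)^{1/2}e_2.$$
Choose any linearly independent unit vectors $u_j$ with these limits.

If $K$ contains two indices $i,j$ from one group, then
$$\|u_i-u_j\|\sqrt{V_K}\ge|H_i-H_j|\to|\gamma_i-\gamma_j|>0.$$
Thus $V_K\to\infty$, and $K$ is eventually not selected.

If $K=\{i,j\}$ has one index from each group, then $P_K$ tends to the projection onto the span of $e_1$ and $e_2$. Eventually $V_K\le C(H_i^2+H_j^2)$. The right side of (1) tends to zero, and its left side tends to $|\gamma_i+\gamma_j|/\rho_0>0$. This proves (i).

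Under either criterion, a pair $K$ with $V_K<W^2/2$ is preferred to every set of size at most 1. For Method 3 this uses $(m+\frac12)/(m+2)\le m/(m+1)$. This proves (ii).

*Method 4.* Take $u_j$ as in Appendix B, Part 1, so that $\bar u_\pm=e_1$, but now take $b=e_2$. Then $\rho\to0$.

For $|K|=r\ge2$, the vector $b_K=\delta^{-1}\sum_{j\in K}L'_{jK}(0)\nu(j)$ lies in the range of $P_K$ and satisfies $\|b-b_K\|=O(\delta^{r-1})$. By (B.1), the right side of (1) stays bounded, while
$$\delta\,b^TP_K\mu\to\sum_{j\in K}L'_{jK}(0)\gamma_j\ne0.$$
This proves (i). Property (ii) holds because at most one test accepts.

**Part 4** (upper bound). If $|\tilde K|\le1$, then $V_{\tilde K}\le d^2W^2$, and (1) implies $|G|\le CW$. Combine this with (i), (ii) and (E.1) at $x=\bar u_\pm^TZ$. In both constructions $G$ is one of $Z_1,Z_2$, and we call the other $N$. By Fatou's lemma, the infimum in (b) is at most
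$$P\big(|G|\le CW,\ \ W\le C(1+G^2+N^2)/k\big).$$

On the part of this event with $|G|\le1$, both $|G|$ and $W$ are at most $C(1+N^2)/k$. Conditioning on $N$ bounds the probability of this part by $CE\{(1+N^2)^{m+1}\}k^{-(m+1)}$.

On the remaining part, $1+G^2+N^2\ge k/C$. Markov's inequality for the $(m+1)$th moment bounds its probability by $Ck^{-(m+1)}$. $\square$

## References

BAKAEV, E., & POLYANSKII, A. (2026). Optimal partial plank coverings. arXiv:2607.27483.

BANG, T. (1951). A solution of the "plank problem". *Proceedings of the American Mathematical Society* **2**, 990–993.

BERK, R., BROWN, L., BUJA, A., ZHANG, K., & ZHAO, L. (2013). Valid post-selection inference. *Annals of Statistics* **41**, 802–837.

GARDNER, R.J. (2002). The Brunn–Minkowski inequality. *Bulletin of the American Mathematical Society* **39**, 355–405.

HURVICH, C.M., & TSAI, C-L. (1990). The impact of model selection on inference in linear regression. *The American Statistician* **44**, 214–217.

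KABAILA, P. (1998). Valid confidence intervals in regression after variable selection. *Econometric Theory* **14**, 463–482.

KABAILA, P. (2005). On the coverage probability of confidence intervals in regression after variable selection. *Australian & New Zealand Journal of Statistics* **47**, 549–562.

KABAILA, P., & GIRI, K. (2009). Upper bounds on the minimum coverage probability of confidence intervals in regression after model selection. *Australian & New Zealand Journal of Statistics* **51**, 271–287. Cited from the preprint arXiv:0711.0993.

KABAILA, P., & LEEB, H. (2006). On the large-sample minimal coverage probability of confidence intervals after model selection. *Journal of the American Statistical Association* **101**, 619–629.

LEEB, H., PÖTSCHER, B.M., & EWALD, K. (2015). On various confidence intervals post-model-selection. *Statistical Science* **30**, 216–227.
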